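# Range of the exact potential in evolutionary games with many strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nałęcz-Jawecki and Miękisz showed that the fixation probabilities of a two-strategy game are exactly those of a diffusion in a potential. We determine the order of selection pressure up to which this remains true for all games with more strategies. The potential is defined on the graph of population states, and players imitate by the linear or the Fermi rule. Let $N$ be the population size, $w$ the selection pressure, and let payoff differences be at most one. If $Nw\le 1/20$, then every game with any number of strategies has an exact potential, although its dynamics may be irreversible. The order $1/N$ cannot be improved. In each sufficiently weakly unstable symmetric rock-paper-scissors game, with $w<1$ and $Nw$ above a constant, every potential gets some fixation probability wrong by at least a constant times $\sqrt{w/N}$.

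**Introduction.** Evolutionary game theory describes populations in which successful behaviors are copied more often than unsuccessful ones. Infinite populations follow the replicator equation [1]. A finite population without mutations eventually keeps a single strategy, and evolutionary stability then depends on fixation probabilities [2].

For two strategies, Nałęcz-Jawecki and Miękisz [3] represented these probabilities exactly by a diffusion in a potential and deduced their mean-potential law. Their construction works at every selection pressure, but it uses the fact that the state space is a line. For more strategies there are coupling bounds [4], weak-selection expansions [5,6], and a series solution of the diffusion equation with constant fitnesses [7]. The chains themselves are in general irreversible [8], so a potential cannot give their transition probabilities. This leaves open whether it can give their fixation probabilities, a question which to our knowledge has not been studied.

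We answer it for the two smooth imitation rules of [3]. A potential exists for every game when $Nw$ is small, and for certain rock-paper-scissors games none exists when $Nw$ is large. The closest earlier result that we know comes from discrete geometry: on some twisted planar meshes, no positive symmetric edge weights make the coordinate functions harmonic [9]. A continuum version of this realizability problem is studied in [10]. Our negative result uses such a twist, and the main work is to prove that the population dynamics creates it.

**Pairwise comparison stochastic dynamics.** There are $N\ge2$ players and $m$ strategies, with frequencies $x=(x_i)$. The payoff of strategy $i$ is $f_i(x)=\sum_kG_{ik}x_k$, and we put $\Delta=\max_{i,j,k}|G_{ik}-G_{jk}|>0$. Every player copies every other player at a rate which depends on their payoff difference. With $\mathbf e_i$ the unit vectors, the move

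$$x\to x+\frac{\mathbf e_i-\mathbf e_j}{N}\quad\text{has rate proportional to}\quad x_ix_j\,[1+g_w(f_i-f_j)].\tag{1}$$

The *linear rule* is $g_w(s)=ws/\Delta$ and the *Fermi rule* is $g_w(s)=\tanh(ws/2)$. Throughout, $0<w<1$. We write $\rho_i(x)$ for the probability that strategy $i$ fixes when the population starts from $x$, and $\rho=(\rho_i)$.

**Potential in continuous and discrete processes.** Join two states by an edge of length $1/N$ if (1) allows a move from one to the other. A *potential* is a continuous function $\varphi$ on this graph which is smooth on each edge.

Following [3], we consider a ball and a pawn. Along an edge the ball obeys $dX=-\frac12\varphi'dt+dW$. At a state $x$, it enters all edges allowed from $x$ with equal weights (Kirchhoff's condition [11]), so extinct strategies stay extinct. The pawn marks the last state visited by the ball.

Harmonic functions of the ball have derivative proportional to $e^\varphi$ on each edge. Hence the pawn jumps from $x$ to an allowed neighbor $x'$ with probability proportional to

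$$c(x,x')=c(x',x)=\Big(\int_{[x,x']}e^{\varphi}\Big)^{-1}.$$

For $m=2$ this is the walk of [3]. All positive symmetric conductances $c$ arise in this way: put $\varphi=0$ at the states and choose a bump on each edge. As for electric networks [12], the ball's fixation probabilities $\rho^\varphi$ are determined by their values at the absorbing states and by

$$\sum_{x'\text{ allowed from }x}c(x,x')\,[\rho^\varphi(x')-\rho^\varphi(x)]=0.\tag{2}$$

We call $\varphi$ *exact* if $\rho^\varphi=\rho$ at all states. Our results are the following two laws.

**Existence law.** *Let $g_w(s)=\sum_{k\ge1}\gamma_k(s/\Delta)^k$ for $|s|\le\Delta$, and put $\eta=\sum_k(k+1)|\gamma_k|$. If $N\eta\le1/10$, then an exact potential exists, for every $m$ and every payoff matrix.*

For the linear rule $\eta=2w$, so $Nw\le1/20$ suffices. For the Fermi rule and $w\Delta\le1$ we have $\eta=\tan v+v/\cos^2v\le2w\Delta$, where $v=w\Delta/2$. So $Nw\Delta\le1/20$ suffices.

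**Obstruction law.** *Consider the rock-paper-scissors game*

$$f_i=x_{i-1}-x_{i+1}+ax_i,\qquad i\in\mathbb Z/3\mathbb Z,\tag{3}$$

*with the linear or the Fermi rule. There is $a_0>0$ such that for each $a\in(0,a_0]$ there are $c_0,\beta_0>0$ with the following property. If $0<w<1$ and $Nw\ge\beta_0$, then every potential satisfies*

$$\max_{x,i}|\rho^\varphi_i(x)-\rho_i(x)|\ge c_0\sqrt{w/N}.\tag{4}$$

We prove the two laws in turn.

**Model 1: Any game under weak selection.** We first show that $\rho$ bends little along lattice lines. For a vector $y$ with zero sum, let $\|y\|=\frac12\sum_i|y_i|$.

**Lemma 1.** *Suppose $N\eta\le1/10$. Let $d$ and $d'$ be the increments of $\rho$ over consecutive steps $(\mathbf e_i-\mathbf e_j)/N$. Then*

$$\|Nd-(\mathbf e_i-\mathbf e_j)\|\le\frac38,\qquad \|d'-d\|\le\frac1{2N(N-1)}.\tag{5}$$

*The first bound holds for every single step.*

*Proof.* We use the ancestral selection graph of Krone and Neuhauser [13]; see [14] for frequency-dependent selection. Let $\bar\gamma=\sum_k|\gamma_k|\le\eta/2\le1/40$. For each ordered pair of distinct players, a focal player and a model, run the following independent events.

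- At rate $1-\bar\gamma$, the focal player copies the model.
- At rate $2|\gamma_k|$, draw $k$ opponents uniformly with replacement. Suppose the model plays $i$, the focal player plays $j$, and the opponents play $l_1,\dots,l_k$. The focal player copies with probability $\frac12[1+\operatorname{sgn}(\gamma_k)\prod_{n}((G_{il_n}-G_{jl_n})/\Delta)]$.

The total copying rate is $1+g_w(f_i-f_j)$, so this realizes (1).

Sample a uniformly random player at time $t$ and trace a set $S$ backwards from that player. When the focal player of an event belongs to $S$, an event of the first kind replaces it by the model. An event of the second kind adds the model and the opponents to $S$. Given the events and their coin tosses, the sampled strategy depends only on the initial strategies in the final set $S$, and it equals one of them. By symmetry, $S$ is uniform given its size $K$.

Put $Q=\mathbb E[K(K-1)]$. Since $K\le1+K(K-1)/2$,

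$$\frac{d}{dt}\mathbb EK\le2N\eta\,\mathbb EK-(1-\bar\gamma)Q\le\frac15-\frac78Q.$$

As $\mathbb EK\ge1$, there are arbitrarily large times with $Q\le1/4$. We work at such a time.

Change the initial strategy of one player from $j$ to $i$. If $S$ consists of this player alone, the sampled strategy changes from $j$ to $i$. This has probability $\Pr(K=1)/N$, and $\Pr(K\ge2)\le Q/2$. Otherwise the sampled strategy can change only if the player is in $S$ and $K\ge2$, which has probability at most $Q/N$. So the first bound holds, with $3Q/2\le 3/8$, for the law of the sampled strategy.

Now change two players from $j$ to $i$. The mixed second difference of the outcome has norm at most 2, and it vanishes unless both players are in $S$. That event has probability $Q/(N(N-1))$, which gives the second bound. Finally, the law of the sampled strategy tends to $\rho$ as $t\to\infty$. ∎

*Proof of the existence law.* We need positive $c$ such that $\rho$ satisfies (2). States with different sets of surviving strategies use disjoint sets of allowed edges. We may therefore fix such a set, with at least two elements, and ignore the other strategies. Let $V$ be the set of states in which all the remaining strategies are present.

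Stiemke's lemma [15] says that, for a real matrix $B$, either $Bc=0$ has a strictly positive solution, or some $v$ has $B^Tv\ge0$ and $B^Tv\ne0$. (This is also the duality between stresses and motions of tensegrities [16].) Suppose that no suitable $c$ exists. Then there is a vector field $v$, zero outside $V$, such that

$$[v(x')-v(x)]\cdot[\rho(x')-\rho(x)]\ge0\tag{6}$$

on all edges meeting $V$, with strict inequality on at least one.

Let $\Omega=\max_{x,i,j}[v_j(x)-v_i(x)]$. The increments of $\rho$ have zero sum, so the strict inequality forces $\Omega>0$. Also $|v(x)\cdot y|\le\Omega\|y\|$ for every $y$ with zero sum.

Take $x,i,j$ attaining $\Omega$. Let $x^0,\dots,x^s=x$ be the lattice line with step $(\mathbf e_i-\mathbf e_j)/N$ which starts at $x_i^0=0$. Then $v(x^0)=0$ and $s\le N-1$. Put $d_t=\rho(x^{t+1})-\rho(x^t)$. Summing (6) by parts and using (5), we get

$$0\le v(x^s)\cdot d_{s-1}-\sum_{t=1}^{s-1}v(x^t)\cdot(d_t-d_{t-1})\le\frac\Omega N\Big(-1+\frac38+\frac12\Big)<0.$$

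This is a contradiction. ∎

**Model 2: Rock-paper-scissors.** Let $\omega=e^{2\pi\mathrm i/3}$, and define

$$z=\sum_j\omega^jx_j,\qquad\psi=\sum_j\omega^j\rho_j,\qquad\psi^\varphi=\sum_j\omega^j\rho_j^\varphi.$$

Let $H$ be any set of states in which all three strategies are present. Multiply (2) for $\psi^\varphi$ by $\overline{\psi^\varphi(x)}$, take imaginary parts and sum over $H$. The edges inside $H$ cancel, leaving

$$\sum_{x\in H,\ x'\notin H}c(x,x')\operatorname{Im}\big[\overline{\psi^\varphi(x)}\,\psi^\varphi(x')\big]=0.\tag{7}$$

Thus $\psi^\varphi$ cannot turn in the same sense along all edges leaving $H$. We will find a hexagon on which the true $\psi$ does so. Steps 1–3 show that $\psi$ stays away from zero on part of each large circle around the center, in suitably magnified coordinates. Steps 4 and 5 deduce that it forms a spiral, and Step 6 applies (7).

Assume $0<a\le1/4$ and put $\beta=Nw$. Here $\Delta=2$, and both rules have the form $g_w=(w/2)\hat g$ with

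$$\hat g(s)=(2/p)\tanh(ps/2),\qquad p\in[0,1].$$

The Fermi rule is $p=w$, and the linear rule is the limit $p=0$. The function $\hat g$ is odd, increasing and 1-Lipschitz. By concavity and compactness,

$$q:=\hat g(1+a)/\hat g(1-a)\in[q_0,5/3]\quad\text{for some }q_0=q_0(a)>1.$$

We take the constant of proportionality in (1) to be $N/w$. The drift is then exactly the replicator field

$$\dot x_i=x_i\ell_i(x),\qquad \ell_i=\sum_jx_j\,\hat g(f_i-f_j).\tag{8}$$

At the center, $\dot z=\lambda z+O(|z|^2)$ with $\lambda=(a+\mathrm i\sqrt3)/3$. In Steps 1–4, constants may depend on $a$, but not on $N$, $w$ or $p$.

*Step 1: One turn near the boundary.* Orbits near an attracting heteroclinic cycle approach it geometrically on a logarithmic scale [17,1]. We need a version of this fact which tolerates noise. Let $(A,B,C)=(k,k+1,k+2)$. Let $x(t)$ be a piecewise continuous path in the simplex, and let $y_i(t)>0$ solve $\dot y_i=y_i\ell_i(x(t))$. Put $\xi=\ln(y_B/y_A)$ and $\chi=\ln(y_B/y_C)$. The *turn* lasts until $\chi$ first reaches zero.

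**Lemma 2.** *Suppose $|\xi(0)|\le1$ and $\chi(0)=u\ge100$. Suppose that during the turn*

$$x_A\le200e^{-\xi},\qquad x_C\le200e^{-\chi}.\tag{9}$$

*Then the turn takes time at most $4u$, and the final value $u'$ of $\xi$ satisfies $|u'-qu|\le130$. During the turn,*

$$-1\le\xi\le u'+40,\qquad0\le\chi\le u+44,\qquad\max(\xi,\chi)\ge(u-100)/2.$$

*Proof.* We have $f_B-f_A=1-3x_C+a(x_B-x_A)$ and

$$\dot\xi=(1-x_C)\,\hat g(f_B-f_A)+x_C\,[\hat g(f_B-f_C)-\hat g(f_A-f_C)].$$

The bracket has the sign of $f_B-f_A$ and modulus at most 2. The cyclic shifts of these formulas give $-\dot\chi$. Consequently:

- $|\dot\xi|\le2$ and $|\dot\chi|\le2$.
- If $\chi\ge10$, then $x_C\le0.01$, so $f_B-f_A\ge0.72$ and $\dot\xi\ge1/2$. Likewise, $\xi\ge10$ implies $\dot\chi\le-1/2$.
- Both $|\dot\xi-\hat g(1+a)|$ and $|\dot\chi+\hat g(1-a)|$ are at most $6(x_A+x_C)$.

First, $\xi$ rises to 10 within time 22, while $\chi$ changes by at most 44.

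Next, $\chi$ falls to 10 and $\xi$ keeps rising, both at speed at least $1/2$. By (9), $\int(x_A+x_C)\,dt\le0.04$ over this stage, so $\xi+q\chi$ changes by less than 1. At the end of the stage, $|\xi-qu|\le82$ and $\xi\ge9+q(u-54)\ge55$.

Finally, $\chi$ falls to zero within time 20, while $\xi$ changes by at most 40 and so stays above 10. All the stated bounds follow. ∎

We call $u$ and $u'$ the *depths* at the two ends of the turn. The next turn, with $k$ replaced by $k+1$, starts with $\xi=0$ and depth $u'$. The lemma applies in particular to orbits of (8), with $y=x$.

*Step 2: A phase coordinate.* We claim that every interior orbit of (8) tends to the center as $t\to-\infty$. The field equals

$$\sum_kx_kx_{k+1}\,\hat g(f_{k+1}-f_k)\,(\mathbf e_{k+1}-\mathbf e_k).$$

It vanishes only when its three coefficients are equal. Since the three payoff differences sum to zero, the only interior equilibrium is the center, which is a source. The other equilibria are the vertices. They are saddles whose separatrices in the simplex are its sides.

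After division by $x_0x_1x_2$, the field has divergence $2a\sum_k\hat g'(f_{k+1}-f_k)/x_{k+2}>0$. So there is no periodic orbit. By the Poincaré–Bendixson theorem, a backward limit set other than the center contains a side. The orbit would then begin turns of arbitrarily large depth at negative times. By Lemma 2, its position at time zero would be arbitrarily close to the boundary. This proves the claim.

Now define Poincaré's linearizing coordinate

$$\zeta(x)=\lim_{t\to\infty}e^{\lambda t}z(x(-t)),$$

where $x(\cdot)$ is the orbit through $x$. The expression under the limit has time derivative $O(e^{-at/3})$. This bound is uniform in $p$ and in a complex neighborhood of the center. Hence $\zeta$ is real analytic, $\zeta=z+O(|z|^2)$, and $\dot\zeta=\lambda\zeta$ along (8).

It follows that $\zeta$ is a diffeomorphism from the open simplex onto $\mathbb C$. It depends continuously on $p$, together with its derivatives, and a cyclic shift of the strategies multiplies it by $\omega$. The orbits other than the center are labeled by the *phase*

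$$\arg\zeta-(\sqrt3/a)\ln|\zeta|\pmod{2\pi}.$$

*Step 3: The phase excludes one winner.* We magnify the center by putting $Z=\sqrt\beta\,z$. The states then form a triangular lattice of spacing $h=\sqrt{3w/N}\le\sqrt{3/\beta}$.

**Lemma 3.** *Let $r$ be large, and let $\beta$ be large depending on $r$. Then the circle $|Z|=r$ contains an arc of angle $2\pi/3$ such that $\rho_0\le1/10$ at the states nearest to its points.*

*Proof.* (i) *Choice of depths.* Fix $\epsilon>0$ with $1-\epsilon>q_0^{-1/4}$ and $1+\epsilon<q_0^{1/4}$. If $|u_{k+1}-qu_k|\le130$ for all $k$, then $|u_k-q^ku_0|\le130q^k/(q_0-1)$. We can therefore fix $U_0\ge130/(q_0-1)$ such that $U\ge U_0$ and $u_0\in[U-1,qU+131]$ imply

$$100\le q^{k-1/4}U\le u_k\le q^{k+5/4}U.$$

For large $\beta$, choose $U\in[U_0,2U_0]$ and an integer $J\ge1$ with $q^{J+1/2}U=\ln\beta$. Then

$$\max_{k\le J-1}u_k\le q_0^{-1/4}\ln\beta,\qquad u_{J+1}\ge q_0^{1/4}\ln\beta,\qquad\sum_{k\le J}u_k=O(\ln\beta).\tag{10}$$

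(ii) *From the boundary region to fixation.* Start the chain $x(t)$ from a state with

$$|\ln(x_1/x_0)|\le1,\qquad\ln(x_1/x_2)\in[U-1,qU+131].\tag{11}$$

We show that $\rho_J\le0.03+o(1)$ at this state as $\beta\to\infty$, with $J$ read modulo 3.

Let $y_i(t)=x_i(0)\exp\int_0^t\ell_i(x(s))\,ds$. Then $M_i=x_i/y_i$ is a nonnegative martingale starting from 1. Its predictable quadratic variation grows at rate

$$\frac{2x_i(1-x_i)}{\beta y_i^2}\le\frac{2M_i}{\beta y_i}.$$

Let $\tau_i$ be the first time that $y_i\le\beta^{-1+\epsilon}$, capped at $\ln^2\beta$. Then $\mathbb E(M_i(\tau_i)-1)^2\le2\beta^{-\epsilon}\ln^2\beta$. By Doob's inequalities, with probability at least $0.97-o(1)$ the following holds for all three $i$:

$$M_i\le100\ \text{at all times},\qquad M_i\ge1/2\ \text{on }[0,\tau_i].$$

We work on this event. Condition (9) holds up to time $\tau_B$, because

$$x_A\le100\,y_Be^{-\xi}\le200\,x_Be^{-\xi},$$

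and similarly for $x_C$.

We prove by induction that turns $k=0,\dots,J$ are all completed as in Lemma 2. It suffices to check that turn $k$ ends before $\tau_B$, where $B=k+1$. While (9) holds in a turn, the proof of Lemma 2 gives $\xi\ge-1$ and $\chi\ge0$. Since $1\le100\sum_iy_i$, this implies $y_B\ge1/500$. So $y_B$ cannot reach the threshold during its own turn.

In turn $k-1$ the same strategy had the role of $C$, and earlier turns involve only the depths $u_0,\dots,u_{k-1}$. So before turn $k$ its $y$ was always at least $\exp(-\max_{l<k}u_l-44)/500$. By (10), this exceeds $\beta^{-1+\epsilon}$, and the total elapsed time is $O(\ln\beta)$. The induction is complete.

At the end of turn $J$, (9) and (10) give $x_J\le200e^{-u_{J+1}}\le\beta^{-1-\epsilon}$. The ratio of the upward to the downward rate of any $x_i$ is at most $\Lambda=(1+w)/(1-w)$. Thus $1-\Lambda^{-Nx_i}$ is a supermartingale, and for $\beta\ge1$,

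$$\rho_i(x)\le\frac{1-\Lambda^{-Nx_i}}{1-\Lambda^{-N}}\le3\beta x_i.$$

The strong Markov property now gives $\rho_J\le0.03+o(1)$ at the starting state.

(iii) *From the center to the boundary region.* Let $P(u)$ be the point of the simplex proportional to $(1,1,e^{-u})$. By Lemma 2, the orbit through $P(U)$ passes through the cyclic shift of $P(U')$, for some $U'\in[U,qU+130]$. The phases of $P(U)$ and $P(U')$ thus differ by $2\pi/3$. By continuity, the phases of $P(u)$ for $u\in[U,U']$ cover an arc of that angle.

For large $\beta$, the circle $|Z|=r$ therefore has an arc of angle $2\pi/3$ on which

$$e^{\lambda T}Z/\sqrt\beta=\zeta(P(u))\quad\text{for some }T>0\text{ and }u\in[U,U'].$$

Start the chain at a state nearest to such a $Z$. Then $\sqrt\beta\,\zeta(x(0))=Z+o(1)$. Choose a constant $R_0$ bounding all these values $|\zeta(P(u))|$, and stop the chain when $|\zeta|>2R_0$.

By Taylor's formula, $\zeta(x(t))$ has drift $\lambda\zeta+O(1/\beta)$ and variance rate $O(1/\beta)$ until then. Since $\operatorname{Re}\lambda>0$, Doob's inequality gives, for the stopped process,

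$$\mathbb E\sup_t|e^{-\lambda t}\zeta(x(t))-\zeta(x(0))|^2=O(1/\beta).$$

Hence, with probability $1-O(1/r)$, the process $\zeta(x(t))$ stays within relative error $2r^{-1/2}$ of $e^{\lambda t}Z/\sqrt\beta$. For large $r$ it is then not stopped before $T$, and $x(T)$ satisfies (11).

By (ii), $\rho_J\le O(1/r)+0.03+o(1)\le1/10$ along the arc. Cyclic symmetry lets us replace $J$ by 0. ∎

*Step 4: The limit at the center.* Let $D^0_{ij}$ and $D^2_{ij}$ be the centered first and second difference quotients, with step $h$, in the direction $(\omega^i-\omega^j)/\sqrt3$. Near the center, the equation for fixation probabilities is

$$\sum_{i<j}x_ix_j\Big[3D^2_{ij}\psi+\sqrt{3\beta}\,\hat g(f_i-f_j)\,D^0_{ij}\psi\Big]=0.$$

As $\beta\to\infty$, the coefficients converge with all derivatives on compact sets of $Z$, and $x_ix_j\to1/9$.

We use interior regularity for uniformly elliptic difference equations with uniformly smooth coefficients [18]: all difference quotients of a bounded solution are bounded on compact sets, uniformly in $h$. (To see this here, multiply the equation by $\bar\psi$ times a squared cutoff and sum by parts. Repeat for successive difference quotients, and apply the discrete Sobolev inequality.)

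Since $|\psi|\le1$, every sequence with $\beta\to\infty$ has a subsequence along which $\psi$ and its difference quotients converge locally uniformly to a smooth function $\Psi$ and its derivatives. In polar coordinates,

$$\tfrac12\nabla^2\Psi+\tfrac a3\,r\,\partial_r\Psi+\tfrac1{\sqrt3}\,\partial_\theta\Psi=0,\qquad|\Psi|\le1,\qquad\Psi(\omega Z)=\omega\Psi(Z).\tag{12}$$

As $\operatorname{Re}\psi=(3\rho_0-1)/2$, Lemma 3 also gives

$$\operatorname{Re}\Psi\le-1/3\ \text{ on an arc of angle }2\pi/3\text{ of every large circle.}\tag{13}$$

*Step 5: The spiral.* In the next lemma, $\nu$ is a unit vector and the dot is the Euclidean product in the plane.

**Lemma 4.** *For every $\delta\in(0,1)$ there is $a_0\in(0,1/4]$ with the following property. If $0<a\le a_0$ and $\Psi$ satisfies (12) and (13), then for some $R>0$ the function $\operatorname{Im}(\bar\Psi\,\partial_\nu\Psi)$ has a constant strict sign on the compact set*

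$$\{(Z,\nu):\ R/2\le|Z|\le2R,\ \ Z\cdot\nu\ge\delta R\}.\tag{14}$$

*Proof.* Suppose there are counterexamples with $a\to0$. Constants in this proof do not depend on $a$. By symmetry and regularity at the origin,

$$\Psi=\sum_{k\equiv1\ (\mathrm{mod}\ 3)}b_kW_k(r)e^{\mathrm ik\theta},\qquad W_k=r^{|k|}\sum_{n\ge0}t_{k,n}r^{2n}.$$

Here $t_{k,0}=1$, and (12) gives

$$\frac{t_{k,n+1}}{t_{k,n}}=-\frac{(a/3)(|k|+2n)+\mathrm ik/\sqrt3}{2(n+1)(n+|k|+1)}.$$

In particular, $|t_{k,n}|\le1/n!$. With $\mu=\sqrt3/(2a)$, the series is a Kummer function:

$$W_k=r^{|k|}\,{}_1F_1\big(|k|/2+\mathrm ik\mu;\,|k|+1;\,-ar^2/3\big).$$

We use the asymptotic formula ${}_1F_1(\alpha;b;-s)\sim\Gamma(b)s^{-\alpha}/\Gamma(b-\alpha)$ as $s\to+\infty$, valid when $\operatorname{Re}(b-\alpha)>0$ [19, §13.2 and §13.7]. It gives $|W_k(r)|\to1/Y_k$ as $r\to\infty$, where

$$Y_k=(a/3)^{|k|/2}\,\frac{|\Gamma(1+|k|\sigma)|}{|k|!},\qquad\sigma=\tfrac12-\mathrm i\mu.$$

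Since $|\Psi|\le1$, we have $|b_k|\le Y_k$.

For a lower bound, take the Fejér mean of $\Psi$ of degree 31 at the midpoint of the arc in (13). The Fejér kernel puts mass at most $1/8$ outside the arc. So the real part of the mean is at most $-\frac13\cdot\frac78+\frac18=-\frac16$. Letting $r\to\infty$, we obtain

$$\sum_{|k|\le31}|b_k|/Y_k\ge1/6.$$

Stirling's formula, which is uniform in the right half-plane, gives up to absolute constant factors

$$Y_k\asymp|\sigma|^{1/2}\,\varepsilon_a^{|k|}\,\frac{|k|^{(|k|+1)/2}}{|k|!},\qquad\varepsilon_a=\Big(\frac{a|\sigma|}{3e}\Big)^{1/2}e^{-\mu\arctan2\mu}.$$

The last fraction in $Y_k$ is bounded in $k$, and $\varepsilon_a\to0$ as $a\to0$. With $b_*=\max_{|k|\le31}|b_k|>0$, it follows that

$$|b_k|/b_*=O\big(\varepsilon_a^{|k|-31}\big)\qquad\text{uniformly for }|k|>31.$$

Together with $|t_{k,n}|\le1/n!$, this shows that the modes $|k|>31$ of $\Psi/b_*$ tend to zero in $C^1$ on compact sets.

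Along a subsequence, $\Psi/b_*$ therefore converges locally in $C^1$ to a nonzero finite sum of modes with $a=0$. These are Bessel functions:

$$\Psi_*=\sum_{\substack{|k|\le31\\k\equiv1\ (\mathrm{mod}\ 3)}}b'_k\,I_{|k|}(\kappa_kr)\,e^{\mathrm ik\theta},\qquad\kappa_k=\Big(\frac{|k|}{\sqrt3}\Big)^{1/2}(1-\mathrm i\operatorname{sgn}k).$$

Distinct indices $k\equiv1\pmod 3$ have distinct absolute values, and so distinct growth rates $\operatorname{Re}\kappa_k$. Let $k$ be the index of largest absolute value with $b_k'\ne0$. Since $I_n(s)$ and $I_n'(s)$ are both asymptotic to $e^s/\sqrt{2\pi s}$ along these rays, this mode dominates, and

$$\frac{\partial_\nu\Psi_*}{\Psi_*}=\kappa_k\frac{Z\cdot\nu}{|Z|}+o(1)\qquad\text{as }|Z|\to\infty.$$

As $\operatorname{Im}\kappa_k\ne0$, the conclusion of the lemma holds for $\Psi_*$ with some large $R$. By $C^1$ convergence it holds for $\Psi$ when $a$ is small along the subsequence. This is a contradiction. ∎

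*Step 6: Proof of the obstruction law.* Take $a_0$ from Lemma 4 with $\delta=1/2$, and fix $a\le a_0$. If the law fails, there is a sequence of populations and potentials with $\beta\to\infty$ and $\max|\psi^\varphi-\psi|=o(h)$. Pass to a limit $\Psi$ as in Step 4, and take $R$ from Lemma 4.

Let $H$ be the set of states in the regular hexagon with center $Z=0$, inradius $R$, and sides parallel to the lattice directions. For large $\beta$, all three strategies are present in these states. A line with lattice direction $\nu$ which meets the hexagon leaves it at a point with $Z\cdot\nu\ge R/\sqrt3$. So for small $h$, every edge from $Z\in H$ to $Z+h\nu\notin H$ has $(Z,\nu)$ in the set (14). Uniformly over these edges,

$$\operatorname{Im}\big[\overline{\psi^\varphi(Z)}\,\psi^\varphi(Z+h\nu)\big]=h\big[\operatorname{Im}(\bar\Psi\,\partial_\nu\Psi)(Z)+o(1)\big].$$

All terms in (7) thus have the same strict sign, which is impossible. Since $h=\sqrt{3w/N}$, this proves (4). ∎

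**Discussion.** The two laws locate the limit of a general potential theory at $w$ of order $1/N$. This is also the scale below which the mean-potential law of [3] operates. The obstruction extends, with other constants, to every game containing (3) as a subgame, because the faces of the simplex are invariant.

Irreversibility alone does not decide the matter. In game (3), let $N\ge4$ and $N\equiv1\pmod3$, and consider the three states nearest to the center. Along each side of this triangle, $f_{k+1}-f_k$ equals $(1\pm a)/N>0$ at the two ends. The product of the rates around the triangle therefore depends on the direction of travel. So no potential gives the right transition probabilities, for any $w>0$. Yet for small $Nw$, some potential gives all the right fixation probabilities.

Longer edges do not remove the obstruction. Suppose the ball may use edges along which up to $L$ players change strategy, with $L$ fixed. Replace the hexagon by the intersection of the strips of half-width $R$, centered at the origin and parallel to the finitely many edge directions. For some $\delta=\delta(L)>0$ and each such direction $\nu$, this polygon contains the part of the corresponding strip with $|Z\cdot\nu|\le2\delta R$. By convexity, its outgoing edges lie in (14) when $h$ is small. Step 6 then gives (4), with $a_0$, $\beta_0$ and $c_0$ depending also on $L$.

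The results have limits. The exact potential comes from a linear program, and we have no closed formula for it. The constants in the obstruction law are not explicit. The error (4) occurs at states near the center, and we make no claim about errors at states with a single mutant.

**Other directions.** The existence law also holds for $d$-player games in which opponents are sampled with replacement. Let $\Delta$ be the largest payoff difference against a common group of opponents. Each payoff sample in Lemma 1 now uses $d-1$ players, so the same proof works with $\eta=\sum_k[1+k(d-1)]\,|\gamma_k|$.

Our proofs do not cover the discontinuous "stronger-wins" rule of [3], and the obstruction law leaves out the zero-sum game $a=0$. We also do not know whether some potential attains the order $\sqrt{w/N}$ in (4).

**Summary.** We extended the ball-and-pawn representation of fixation probabilities to any number of strategies. For the linear and Fermi rules, an exact potential exists in every game when $Nw$ is below an explicit constant which does not depend on the number of strategies. In sufficiently weakly unstable symmetric rock-paper-scissors games with $w<1$ and large $Nw$, the fixation probabilities form a spiral that no potential reproduces. The error of every potential is then at least of order $\sqrt{w/N}$.
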